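# THE EXPONENTIAL RATE OF THE MEAN-VARIANCE FRONTIER FOR FINITE IRREDUCIBLE SEMI-MARKOV DECISION PROCESSES UNDER VANISHING DISCOUNT

Claude

*Autonomous unpublished manuscript*

This paper studies the least variance of a normalized first passage discounted reward with a prescribed mean, over all history-dependent policies, when a state- and action-dependent discount rate is multiplied by a small parameter $\varepsilon$. The model is a finite semi-Markov decision process. We assume that the target set can be avoided, that every stationary policy avoiding it is irreducible, that the sojourn tails have positive exponential decay rates, and that a nondegeneracy condition holds. Stationary policies with a fixed nonzero mean then have variance at least of order $\varepsilon$. In contrast, for every mean strictly between the extreme long-run reward levels, we prove that the least variance is exponentially small in $1/\varepsilon$, and we determine its exact exponent. The exponent is the supremum of the subsolutions of a nonlocal Hamilton–Jacobi inequality, and it is an explicit integral when the sojourn tails are superexponential. Two examples show that uniformization can change it by an arbitrarily large factor. Finally, we specialize the results to discrete and continuous time.

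*Keywords:* semi-Markov decision processes, mean-variance frontier, history-dependent policy, vanishing discount, large deviations

*Classification:* 90C40, 60F10, 49L25

## 1. INTRODUCTION

The basic question of mean-variance analysis, going back to Markowitz [16], is how small the variance of a return can be made when its mean is prescribed. For Markov decision processes (MDPs) this is a difficult question, because the variance does not obey the usual optimality principle; see Sobel [17].

One line of work restores that principle by using stationary policies and prescribing the mean from every initial state. See [18] for discrete-time MDPs (DTMDPs), [9, 10] for continuous-time MDPs (CTMDPs), and Huang and Huang [12] for semi-Markov decision processes (SMDPs) with a first passage horizon and a varying discount rate. A second line admits history-dependent policies and adds the accumulated reward to the state; see [13, 14, 15, 19] for finite horizons and [3] for discounted utility criteria. It provides optimality equations, algorithms and hardness results, and it shows that remembering the reward can help [15]. To our knowledge, neither line determines the size of the least discounted variance over all policies, or how much is lost by using stationary policies.

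This paper answers both questions, on the logarithmic scale, when the discount per transition is small. We take the model of [12] with finitely many states and actions, and multiply the discount rate and the reward by $\varepsilon$. We impose irreducibility, light sojourn tails and nondegeneracy (Assumptions 2.1–2.3). Let $\rho_-$ and $\rho_+$ be the extreme long-run reward levels of the stationary policies that avoid the target set. We first show that every stationary policy with mean $m$ has variance at least a constant times $|m|\varepsilon$; see Proposition 3.2. The main result, Theorem 3.8, is that the least variance $\sigma_\varepsilon^2(x,m)$ over all policies satisfies
$$\lim_{\varepsilon\downarrow0}-\varepsilon\log\sigma^2_\varepsilon(x,m)=I(m)\in(0,\infty],\qquad \rho_-<m<\rho_+ .$$
We characterize $I$ through the primitive data and construct policies attaining this rate. For other means the variance cannot be exponentially small.

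The exponent reflects two sources of risk. The first is a long run of unfavorable transitions. The second is a single long sojourn, during which the controller is committed to its action. The second source makes the problem nonlocal, and it couples the risk of earning too little with the risk of earning too much. In particular, two models that are identical under every deterministic stationary policy can have very different exponents; see Examples 4.1 and 4.3. A different limitation of uniformization, concerning randomized policies, was noted in [4].

Several ingredients come from earlier work. Integrals of a local adjustment coefficient, as in (12) below, describe ruin probabilities of uncontrolled risk processes [1, 7], and adjustment coefficients are optimized in [11]. The functions $G_f$ of Section 3.2 express the risk-sensitive average criterion for SMDPs; see [5]. We use relaxed limits [2], sup-convolutions [6], and the idea of building a feedback rule from a subsolution [8]. What is new, as far as we know, is the exponent of the variance, its nonlocal characterization, and the matching policy.

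Section 2 states the model and the assumptions. Section 3 proves the results, and Section 4 computes two examples. Section 5 treats DTMDPs and CTMDPs, and Section 6 concludes.

## 2. THE CONTROL MODEL

We consider the model
$$\{E,\ B,\ (A(x),x\in E),\ Q(\cdot,\cdot|x,a),\ r(x,a),\ \varepsilon\alpha(x,a)\}.$$
The state space $E$ and the action sets $A(x)$ are finite. The target set $B\ne E$ may be empty. The semi-Markov kernel $Q$ gives the joint law of the sojourn time, which is positive and finite, and the next state. The reward rate is $r$, and the discount rate is $\varepsilon\alpha$ with $\alpha>0$ and $0<\varepsilon\le1$.

Let $J_n$ and $A_n$ be the state and the action at the $n$th jump epoch, and let $\Theta_{n+1}$ be the following sojourn time. A *policy* chooses $A_n$ as a measurable function of the history $(J_0,A_0,\Theta_1,\dots,J_n)$ and of an independent random seed. Denote the set of all policies by $\Pi$. A policy is *stationary* if $A_n$ is drawn afresh from a law depending only on $J_n$.

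Let $(x(t),a(t))$ be the state-action process in continuous time, and let $\tau_B$ be its first passage time into $B$. The normalized reward is
$$Z:=\varepsilon\int_0^{\tau_B}e^{-\varepsilon\int_0^t\alpha(x(s),a(s))\,ds}\,r(x(t),a(t))\,dt .$$
For $x\in B^c$, the *mean-variance frontier* is
$$\sigma_\varepsilon^2(x,m):=\inf\{\operatorname{Var}^\pi_x Z:\ \pi\in\Pi,\ E_x^\pi Z=m\},\qquad \inf\emptyset:=\infty .$$
A policy in $\Pi$ may depend on the initial state. Hence taking $m=g(x)$ gives the problem $MV_g$ of [12], normalized and posed over all policies.

It is convenient to measure time by the discount. Put
$$c:=r/\alpha,\qquad \bar c:=\max|c|,\qquad c_n:=c(J_n,A_n),$$
$$S_n:=\alpha(J_n,A_n)\Theta_{n+1},\qquad \Gamma_n:=S_0+\dots+S_{n-1},\qquad N:=\inf\{n:J_n\in B\}.$$
Since the model is finite, $\Gamma_n\to\infty$ almost surely. We have
$$Z=\sum_{n<N}e^{-\varepsilon\Gamma_n}(1-e^{-\varepsilon S_n})c_n,\qquad |Z|\le\bar c. \tag{1}$$
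Write $P_{x,a}$ for the law of $(S,X):=(S_0,J_1)$ given $(J_0,A_0)=(x,a)$. Inside $E_{x,a}$, the letter $c$ means $c(x,a)$.

A pair $(x,a)$ with $x\in B^c$ is *safe* if $P_{x,a}(X\in B)=0$. Let $F_0$ be the set of deterministic stationary policies on $B^c$ that use only safe pairs.

**Assumption 2.1.** The set $F_0$ is nonempty, and the chain $\{J_n\}$ is irreducible on $B^c$ under each $f\in F_0$.

**Assumption 2.2.** For each $x\in B^c$ and $a\in A(x)$, the limit
$$q(x,a):=-\lim_{s\to\infty}s^{-1}\log P_{x,a}(S>s)$$
exists in $(0,\infty]$.

**Assumption 2.3.**

(i) There are no $f\in F_0$, constant $\rho$ and function $\psi$ such that $(c-\rho)S=\psi(x)-\psi(X)$ holds $P_{x,f(x)}$-a.s. for all $x\in B^c$.

(ii) If $(x,a)$ is unsafe, then $r(x,a)\neq0$ and the law of $S$ given $X\in B$ is not a point mass.

**Remark 2.4.** Assumption 2.2 covers bounded, exponential, gamma and phase-type sojourn times. If the sojourn laws have no atoms, Assumption 2.3 only asks that $r/\alpha$ be nonconstant along each $f\in F_0$ and that $r\ne0$ at unsafe pairs.

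These three assumptions are in force throughout Section 3. Let $\mu_f$ be the invariant law of $\{J_n\}$ under $f\in F_0$, and define
$$\rho_f:=\frac{\sum_x\mu_f(x)E_{x,f(x)}[cS]}{\sum_x\mu_f(x)E_{x,f(x)}[S]},\qquad \rho_-:=\min_{f\in F_0}\rho_f,\qquad \rho_+:=\max_{f\in F_0}\rho_f .$$

## 3. MAIN RESULTS

### 3.1. The variance of stationary policies

For a function $g$ on $E$ that vanishes on $B$, put
$$v(x,a):=E_{x,a}\big[(c(1-e^{-\varepsilon S})+e^{-\varepsilon S}g(X)-g(x))^2\big].$$

**Lemma 3.1.** There is $\kappa_0>0$ such that the following hold for all small $\varepsilon$.

(a) $E_{x,a}[(c(1-e^{-\varepsilon S})-y)^2;X\in B]\ge\kappa_0\varepsilon^2$ for all unsafe $(x,a)$ and all $y\in\mathbb R$.

(b) $\max_{x\in B^c} v(x,f(x))\ge\kappa_0\varepsilon^2$ for all $f\in F_0$ and all $g$ with $|g|\le\bar c$.

*Proof.* (a) The left side is at least $\frac12P_{x,a}(X\in B)\,c^2E(e^{-\varepsilon S'}-e^{-\varepsilon S''})^2$, where $S',S''$ are independent with the law of $S$ given $X\in B$. Divide by $\varepsilon^2$ and use Fatou's lemma and Assumption 2.3(ii).

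(b) Suppose not. Then, for some $f$ and along a sequence $\varepsilon\to0$, there are convergent functions $g_\varepsilon$ such that, for every $x\in B^c$,
$$(c-g_\varepsilon(X))\frac{1-e^{-\varepsilon S}}{\varepsilon}+\frac{g_\varepsilon(X)-g_\varepsilon(x)}{\varepsilon}\to0\qquad P_{x,f(x)}\text{-a.s.}$$
The first term converges, so the second converges along every possible transition. By irreducibility, $g_\varepsilon$ tends to a constant $\rho$ on $B^c$, and $(g_\varepsilon-g_\varepsilon(x_0))/\varepsilon$ tends to a function $\psi$ for a fixed $x_0\in B^c$. The limit relation contradicts Assumption 2.3(i). □

**Proposition 3.2.** There is $\kappa_1>0$ such that, for all small $\varepsilon$, every stationary policy $\pi$ and every $x\in B^c$ satisfy
$$\operatorname{Var}^\pi_xZ\ge\kappa_1\varepsilon\,|E^\pi_xZ|.$$
If $\pi$ uses only safe pairs, then $\operatorname{Var}_x^\pi Z\ge\kappa_1\varepsilon$.

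*Proof.* Take $g(x)=E^\pi_xZ$. Orthogonality of martingale increments gives
$$\operatorname{Var}_x^\pi Z=E_x^\pi\sum_{n<N}e^{-2\varepsilon\Gamma_n}v(J_n,A_n).$$
Let $f(x)$ be a most likely action of $\pi$ at $x$. Starting from any state in $B^c$ and following $f$, either an unsafe pair can be reached, or $f\in F_0$ by Assumption 2.1. In both cases, Lemma 3.1 shows that a pair with $v\ge\kappa_0\varepsilon^2$ can be reached in fewer than $|B^c|$ steps.

The probability under $\pi$ of following such a path, with all sojourns below a suitable constant, has a positive lower bound depending only on the model. Summing over the starting epoch, we get
$$\operatorname{Var}_x^\pi Z\ge\kappa_2\varepsilon^2E_x^\pi\sum_{n<N}e^{-2\varepsilon\Gamma_n}$$
with $\kappa_2>0$ depending only on the model. Moreover,
$$E_x^\pi(1-e^{-2\varepsilon\Gamma_N})\le2\varepsilon\max_{x',a}E_{x',a}[S]\cdot E_x^\pi\sum_{n<N}e^{-2\varepsilon\Gamma_n}.$$
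The left side is at least $|E^\pi_xZ|/\bar c$ by (1), and it equals $1$ if $N=\infty$. □

### 3.2. Barriers and the exponent

For $f\in F_0$ and $\theta\in\mathbb R$, let $G_f(\theta)$ be the supremum of all $b$ for which some $h:B^c\to(0,\infty)$ satisfies
$$E_{x,f(x)}\big[e^{(b-\theta c)S}h(X)\big]\le h(x)\qquad\forall x\in B^c. \tag{2}$$

**Lemma 3.3.**

(a) $G_f$ is finite and concave, $G_f(0)=0$, and (2) is solvable for every $b\le G_f(\theta)$. For $(\theta,b)$ in a bounded set, the ratio $\max h/\min h$ is bounded over all solutions.

(b) The function $G_f(\theta)/\theta$, given the value $\rho_f$ at $0$, is continuous and strictly decreasing.

(c) For $\theta_0>0$ and $0<\eta\le\frac12$ there is $\gamma>0$ such that, for all $f\in F_0$ and $z\in\mathbb R$,
$$|\theta|\ge\theta_0,\quad \theta z\le G_f(\theta)\quad\Longrightarrow\quad (1-\eta)\theta z+\gamma\le G_f((1-\eta)\theta).$$

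*Proof.* (a) If $b\le\min\theta c$, then $h=1$ solves (2). If $b>\max\theta c$, then (2) fails at a minimum point of $h$. So $G_f$ is finite and $G_f(0)=0$. Hölder's inequality, applied with geometric means of solutions, gives concavity.

On a bounded set of $(\theta,b)$, inequality (2) gives $h(x)\ge p\,h(x')$ along each possible transition $x\to x'$, with a fixed $p>0$. Irreducibility then bounds the ratio. By compactness and Fatou's lemma, the supremum defining $G_f$ is attained.

(b) Near $(\theta,b)=(0,0)$, the matrix in (2) is finite, irreducible and analytic. There (2) is solvable exactly when its Perron root is at most $1$. By the implicit function theorem, $G_f$ is analytic near $0$, and there is an analytic $\psi_\theta$ with $\psi_0=0$ and
$$E_{x,f(x)}\exp\{(G_f(\theta)-\theta c)S+\psi_\theta(X)-\psi_\theta(x)\}=1 .$$
Differentiate at $0$ and average with respect to $\mu_f$. The first derivative gives $G_f'(0)=\rho_f$. The second gives
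$$G_f''(0)\sum_x\mu_f(x)E_{x,f(x)}S=-\sum_x\mu_f(x)E_{x,f(x)}\big[((\rho_f-c)S+\dot\psi_0(X)-\dot\psi_0(x))^2\big].$$
This is negative by Assumption 2.3(i). Together with (a), it proves (b).

(c) Let $\theta\ge\theta_0$; the other case is symmetric. The function $\chi(t)=G_f(t)-tG_f(\theta)/\theta$ is concave and vanishes at $0$ and $\theta$. Hence
$$G_f((1-\eta)\theta)-(1-\eta)\theta z\ge\chi((1-\eta)\theta)\ge\eta\chi(\theta_0/2)\ge\eta\big[G_f(\theta_0/2)-\tfrac12G_f(\theta_0)\big].$$
The last expression is positive by (b), and $F_0$ is finite. □

We next introduce the reward that remains to be earned. Put
$$\Phi_{x,a}(y,s):=c(x,a)+(y-c(x,a))e^s,\qquad Y_0:=y,\qquad Y_{n+1}:=\Phi_{J_n,A_n}(Y_n,\varepsilon S_n).$$
Let $Z^{(n)}$ be the reward (1) of the process restarted at the $n$th jump. Induction gives
$$Z-y=e^{-\varepsilon\Gamma_n}(Z^{(n)}-Y_n),\qquad n\le N. \tag{3}$$
Thus $Z=y$ whenever $N=\infty$ and $\{Y_n\}$ stays bounded. The controller therefore tries to confine an unstable process.

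Recall that $-\theta$ is a *supergradient* of $u$ at $y$ if $u(y')\le u(y)-\theta(y'-y)+o(|y'-y|)$ as $y'\to y$.

**Definition 3.4.** A *barrier* is an upper semicontinuous function $u:\mathbb R\to[0,\infty)$ with compact support and the following property. Whenever $u(y)>0$ and $-\theta$ is a supergradient of $u$ at $y$, some $f\in F_0$ satisfies both
$$\theta y\le G_f(\theta) \tag{L}$$
and
$$u(y)\le u\big(\Phi_{x,f(x)}(y,s)\big)+q(x,f(x))\,s\qquad\forall x\in B^c,\ s>0. \tag{J}$$
The *exponent* is $I(m):=\sup\{u(m):u\text{ is a barrier}\}$.

**Remark 3.5.** Barriers are the viscosity subsolutions of the nonlocal inequality (L)–(J). The local condition (L) says that $e^{-u(Y_n)/\varepsilon}h(J_n)$ is a supermartingale to leading order. The jump condition (J) accounts for a single sojourn of length about $s/\varepsilon$, whose probability is about $e^{-qs/\varepsilon}$. It is void when $q=\infty$. The same $f$ must satisfy both conditions.

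### 3.3. A bound for all policies

Let $W_\varepsilon(x,y):=\inf_{\pi\in\Pi}E_x^\pi(Z-y)^2$. Its square root is $1$-Lipschitz in $y$, and $W_\varepsilon(x,y)=y^2$ for $x\in B$.

**Theorem 3.6.** For all $x\in B^c$ and $m\in\mathbb R$,
$$\limsup_{\varepsilon\downarrow0,\ y\to m}-\varepsilon\log W_\varepsilon(x,y)\le I(m).$$

*Proof.* Fix $L>0$, put $\widetilde W_\varepsilon:=W_\varepsilon+e^{-L/\varepsilon}$, and define
$$u(y):=\limsup_{\varepsilon\downarrow0,\ y'\to y}\ \max_{x\in B^c}\big(-\varepsilon\log\widetilde W_\varepsilon(x,y')\big).$$
As $L$ is arbitrary, it suffices to show that $u$ is a barrier. The function $u$ is upper semicontinuous. By (1), $0\le u\le L$ and $u(y)=0$ for $|y|>\bar c$.

Condition on the first transition in (3). For each $x\in B^c$ and each $y$, this yields an action $a$ with
$$\widetilde W_\varepsilon(x,y)\ge E_{x,a}\big[e^{-2\varepsilon S}\,\widetilde W_\varepsilon(X,\Phi_{x,a}(y,\varepsilon S))\big]. \tag{4}$$
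If this pair is unsafe, Lemma 3.1(a) gives $\widetilde W_\varepsilon(x,y)\ge\kappa_0\varepsilon^2$.

Let $u(y_0)>0$, and let $-\theta$ be a supergradient at $y_0$. Choose $\varphi\in C^1(\mathbb R)$ tending to $+\infty$ at $\pm\infty$, with $\varphi(y_0)=u(y_0)$, $\varphi'(y_0)=-\theta$, and $\varphi>u$ elsewhere. For $x\in B^c$, put
$$h_\varepsilon(x):=\min_y\widetilde W_\varepsilon(x,y)e^{\varphi(y)/\varepsilon},$$
and let $y_\varepsilon(x)$ be a minimum point.

Take a sequence $\varepsilon\to0$ realizing the upper limit $u(y_0)$. Along it, $\limsup\varepsilon\log\min_xh_\varepsilon(x)\le0$. After passing to a subsequence, we may assume that the action in (4) at $(x,y_\varepsilon(x))$ is a fixed $f(x)$, and that
$$h_\varepsilon(x)/\min_{x'}h_\varepsilon(x')\to h(x)\in[1,\infty].$$
The set $E_0:=\{x\in B^c:h(x)<\infty\}$ is nonempty.

*Condition* (L). For $x\in E_0$ we have
$$L\ge-\varepsilon\log\widetilde W_\varepsilon(x,y_\varepsilon(x))\ge\varphi(y_\varepsilon(x))-o(1).$$
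So $y_\varepsilon(x)$ is bounded, and each of its limit points satisfies $u\ge\varphi$. It follows that
$$y_\varepsilon(x)\to y_0,\qquad -\varepsilon\log\widetilde W_\varepsilon(x,y_\varepsilon(x))\to u(y_0)>0. \tag{5}$$
In particular, $(x,f(x))$ is safe. Insert the bound $\widetilde W_\varepsilon(x',\cdot)\ge h_\varepsilon(x')e^{-\varphi/\varepsilon}$ into (4). With $y_\varepsilon=y_\varepsilon(x)$, this gives
$$h_\varepsilon(x)\ge E_{x,f(x)}\Big[e^{-2\varepsilon S}h_\varepsilon(X)\exp\frac{\varphi(y_\varepsilon)-\varphi(\Phi_{x,f(x)}(y_\varepsilon,\varepsilon S))}{\varepsilon}\Big].$$
Divide by $\min h_\varepsilon$ and apply Fatou's lemma:
$$h(x)\ge E_{x,f(x)}\big[e^{\theta(y_0-c)S}h(X)\big],\qquad x\in E_0 .$$
Hence $E_0$ is closed under $f$. If we complete $f$ by safe actions outside $E_0$, Assumption 2.1 shows that $E_0=B^c$. Thus $f\in F_0$ and (L) holds.

*Condition* (J). Let $q=q(x,f(x))<\infty$ and $s,\delta>0$. By Assumption 2.2,
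$$P_{x,f(x)}(s<\varepsilon S\le s+\delta)=e^{-(qs+o(1))/\varepsilon}.$$
Restrict the expectation in (4) to this event and use (5). We obtain
$$u(y_0)\le qs+\max_{s\le t\le s+\delta}u(\Phi_{x,f(x)}(y_0,t)).$$
Letting $\delta\downarrow0$ gives (J), by upper semicontinuity. □

### 3.4. Transformation of a barrier into a policy

**Theorem 3.7.** Let $0<\beta<I(m)$. For all small $\varepsilon$, all $y$ in a fixed neighborhood of $m$ and all $x\in B^c$, some deterministic policy using only safe pairs satisfies $E_x^\pi(Z-y)^2\le e^{-\beta/\varepsilon}$.

*Proof.* Choose a barrier $u$ with $u(m)>\beta$, and put $L:=\max u$. Let $D$ be a compact interval containing all points within distance $1$ of the support of $u$. Denote its length by $|D|$, and put $d_0:=\bar c+\max_{y\in D}|y|$. Choose $\eta\in(0,\frac12]$ and $\theta_0>0$ with
$$(1-\eta)u(m)-2\theta_0|D|>\beta, \tag{6}$$
and take $\gamma$ from Lemma 3.3(c). No constant below depends on $\varepsilon$, $x$ or $y$.

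*Step 1: regularization.* Choose $\kappa>0$ with $\kappa\le\gamma/2$ and $\kappa\le\eta q(x,a)/2$ for all safe pairs. Put
$$\omega(d):=\frac\kappa2\log(1+d^2/\lambda^2),$$
where $\lambda>0$ is so small that $\omega(1)\ge L$. This kernel is suited to the expanding flow $\Phi$, because
$$d\,\omega'(d)\le\kappa,\qquad \omega(de^s)\le\omega(d)+\kappa s\quad(s\ge0).$$
Also $|\omega'|\le K:=\kappa/(2\lambda)$, and $\omega''$ is bounded. Define
$$\ell_z(y):=(1-\eta)u(z)-\omega(y-z),\qquad U(y):=\max_z\ell_z(y).$$
Then $U$ is $K$-Lipschitz, $(1-\eta)u\le U\le L$, and $U=0$ outside $D$. Every maximizer $z$ satisfies $|y-z|<1$, and the set of pairs $(y,z)$ with $z$ a maximizer is closed.

Suppose $U(y)>0$. Let $z$ be the least maximizer and put $\theta(y):=\omega'(y-z)$. Then $u(z)>0$, and maximality shows that $-\theta(y)/(1-\eta)$ is a supergradient of $u$ at $z$. Let $f_y$ be the first element of $F_0$, in a fixed ordering, that satisfies (L) and (J) for this supergradient at $z$. These choices are Borel in $y$.

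Since $\theta(y)(y-z)\le\kappa\le\gamma/2$, Lemma 3.3(c) gives
$$\theta(y)y+\gamma/2\le G_{f_y}(\theta(y))\qquad\text{if }|\theta(y)|\ge\theta_0. \tag{7}$$

We claim that there are finite constants $\tilde q(x,a)<q(x,a)$ such that, for $a=f_y(x)$,
$$\ell_z(y')\le U(\Phi_{x,a}(y',s))+\tilde q(x,a)s\qquad\forall y'\in\mathbb R,\ s\ge0. \tag{8}$$
If $q=q(x,a)<\infty$, use $\Phi_{x,a}(y',s)-\Phi_{x,a}(z,s)=(y'-z)e^s$ and (J) to get
$$U(\Phi_{x,a}(y',s))\ge(1-\eta)u(\Phi_{x,a}(z,s))-\omega(y'-z)-\kappa s\ge\ell_z(y')-((1-\eta)q+\kappa)s .$$
So $\tilde q=(1-\eta/2)q$ works. If $q=\infty$, then $\tilde q=L+2Kd_0$ works. Indeed, $\ell_z\le U$, and for $y'\in D$ the decrease of $U$ is at most $L$ when $s\ge1$ and at most $2Kd_0s$ when $s\le1$. For $y'\notin D$ the claim is trivial.

*Step 2: one block.* Start from $(x,y)$ with $U(y)>0$, and use $f_y$ until $\nu:=\min\{n:\Gamma_n\ge T\}$. Put
$$\Xi:=\exp\{(U(y)-U(Y_\nu))/\varepsilon\}.$$
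We show that $T$ and $C$ can be chosen so that, for all small $\varepsilon$,
$$E\,\Xi\le C\ \text{ always},\qquad E\,\Xi\le1\ \text{ if }|\theta(y)|\ge\theta_0. \tag{9}$$

Write $\theta=\theta(y)$, and suppose first that $|\theta|\ge\theta_0$. By (7), there is a solution $h$ of (2) with $b=\theta y+\gamma/2$. Since $|\theta|\le K$ and $y\in D$, its ratio $\max h/\min h$ is at most a constant $H$. The process
$$h(J_n)\exp\sum_{i<n}\big(\theta(y-c_i)+\gamma/2\big)S_i$$
is a nonnegative supermartingale. Choose $T$ with $He^{-\gamma T/2}\le\frac13$. Optional stopping gives
$$E\exp\Big\{\theta\sum_{i<\nu}(y-c_i)S_i\Big\}\le\tfrac13 . \tag{10}$$

Now let $\theta$ be arbitrary. By induction, $|Y_n-y|\le d_0(e^{\varepsilon\Gamma_n}-1)$. Hence $Y_{\nu-1}-y=O(\varepsilon)$. Apply (8) with $y'=Y_{\nu-1}$, and recall that $U(y)=\ell_z(y)$. This gives
$$\Xi\le C_1\exp\{\tilde q(J_{\nu-1},A_{\nu-1})S_{\nu-1}\}.$$
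Bounding the last sojourn's term by the sum over all $n<\nu$, we obtain for $M\ge0$
$$E[\Xi;S_{\nu-1}>M]\le C_1\,E\nu\,\max_{(x',a)\text{ safe}}E_{x',a}\big[e^{\tilde q(x',a)S};S>M\big].$$
Here $E\nu$ is uniformly bounded, since each sojourn exceeds a fixed positive number with probability bounded below. The expectations on the right are finite because $\tilde q<q$. Taking $M=0$ proves the first part of (9).

Next fix $M$ so large that the right side is at most $\frac13$. On $\{S_{\nu-1}\le M\}$ we have $\Gamma_\nu\le T+M$, so that
$$Y_\nu-y=\varepsilon\sum_{i<\nu}(y-c_i)S_i+O(\varepsilon^2).$$
Taylor's formula gives $U(Y_\nu)\ge\ell_z(Y_\nu)=U(y)-\theta(Y_\nu-y)+O(\varepsilon^2)$. Thus, for small $\varepsilon$, on this event $\Xi$ is at most twice the exponential in (10). This proves the second part of (9).

*Step 3: the levels at which the slope is small.* Let $D_0$ be the set of $y\in D$ having a maximizer $z$ with $|\omega'(y-z)|\le\theta_0$. This set is compact. Since $\ell_z$ touches $U$ from below at $y$, we have $|U'|\le\theta_0$ almost everywhere on $D_0$. So the compact set $U(D_0)$ has Lebesgue measure at most $\theta_0|D|$.

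Cover $U(D_0)$ by finitely many compact intervals in $[0,\infty)$, say $p_0$ of them, of total length at most $2\theta_0|D|$. If $U(y)>0$ lies outside this cover, then $|\theta(y)|>\theta_0$.

*Step 4: the policy.* By (6), every $y$ near $m$ satisfies $U(y)-2\theta_0|D|\ge\beta'$ for a fixed $\beta'>\beta$. Start from such a $y$ and run the blocks of Step 2 in succession. Let $y_k$ be the remaining target after $k$ blocks, and put $U_k:=U(y_k)$. As soon as $U_k=0$, declare a *failure* and use a fixed element of $F_0$ from then on.

Add the half-line $[U_0,\infty)$ to the cover. List the components of the union from the top down as
$$[t_0^-,\infty),\ [t_1^-,t_1^+],\ \dots,\ [t_p^-,t_p^+],\qquad p\le p_0 .$$
Put $t_0^+:=U_0$ and $t_{p+1}^+:=0$, so that $\sum_{j=0}^p(t_j^+-t_j^-)\le2\theta_0|D|$. Let $\zeta_j:=\min\{k:U_k\le t_j^+\}$. Then $\zeta_0=0$, and $\zeta_{p+1}$ is the failure time.

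Write $\xi_k:=e^{-U_k/\varepsilon}$, and let $\mathcal F_k$ be the history of the first $k$ blocks. If $\zeta_j\le k<\zeta_{j+1}$, then either $U_k$ is outside the cover or $U_k\ge t_j^-$. In both cases (9) gives
$$E[\xi_{k+1}|\mathcal F_k]\le\xi_k+Ce^{-t_j^-/\varepsilon}.$$
Since $\xi_{\zeta_j}\ge e^{-t_j^+/\varepsilon}$, it follows that, on $\{\zeta_j\le n\}$,
$$E\big[\xi_{\zeta_{j+1}}1_{\{\zeta_{j+1}\le n\}}\big|\mathcal F_{\zeta_j}\big]\le\xi_{\zeta_j}+Cne^{-t_j^-/\varepsilon}\le(1+Cn)e^{(t_j^+-t_j^-)/\varepsilon}\xi_{\zeta_j}.$$
Iterate over $j=0,\dots,p$, and note that $\xi=1$ at failure. We obtain
$$P(\text{failure within }n\text{ blocks})\le(1+Cn)^{p_0+1}e^{-\beta'/\varepsilon}. \tag{11}$$

Take $n=\lceil L/(T\varepsilon^2)\rceil$. If there is no failure within $n$ blocks, then $y_n\in D$, and (3) gives $|Z-y|\le d_0e^{-L/\varepsilon}$. In any case $|Z-y|\le d_0$. Therefore
$$E_x^\pi(Z-y)^2\le d_0^2\big[e^{-2L/\varepsilon}+(1+Cn)^{p_0+1}e^{-\beta'/\varepsilon}\big].$$
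Since $n$ is polynomial in $1/\varepsilon$, this is at most $e^{-\beta/\varepsilon}$ for small $\varepsilon$. □

### 3.5. The mean-variance frontier

Define the optimal local adjustment coefficients
$$\theta_\pm(y):=\sup\{t\ge0:\ \pm ty\le\max_{f\in F_0}G_f(\pm t)\}\in[0,\infty].$$
By Lemma 3.3(b), the set in braces is a closed interval containing $0$. Moreover, $\theta_+$ is nonincreasing and is positive exactly on $(-\infty,\rho_+)$. Likewise, $\theta_-$ is nondecreasing and is positive exactly on $(\rho_-,\infty)$. Put
$$I_+(m):=\int_m^\infty\theta_+(y)\,dy,\qquad I_-(m):=\int_{-\infty}^m\theta_-(y)\,dy. \tag{12}$$
Finally, let
$$k_*:=\frac{\min q}{\max c-\min c}\in(0,\infty],$$
where the extrema are over safe pairs. The denominator is positive by Assumption 2.3(i).

**Theorem 3.8.** Under Assumptions 2.1–2.3, the following assertions hold for every $x\in B^c$.

(a) The exponent $I:\mathbb R\to[0,\infty]$ is continuous, and $I(m)>0$ if and only if $\rho_-<m<\rho_+$.

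(b) If $\rho_-<m<\rho_+$, then the mean $m$ is attainable for all small $\varepsilon$, and
$$\lim_{\varepsilon\downarrow0}-\varepsilon\log\sigma_\varepsilon^2(x,m)=I(m).$$
Each rate $\beta<I(m)$ is achieved by one initial coin toss between two deterministic policies that never enter $B$.

(c) For every other $m$, $\limsup_{\varepsilon\downarrow0}-\varepsilon\log\sigma^2_\varepsilon(x,m)\le0$.

(d) For all $m$,
$$\min\Big\{\int_m^\infty(\theta_+\wedge k_*)\,dy,\ \int_{-\infty}^m(\theta_-\wedge k_*)\,dy\Big\}\le I(m)\le\min\{I_+(m),I_-(m)\}.$$
In particular, if $q=\infty$ at all safe pairs, as for bounded sojourn times, then
$$I(m)=\min\{I_+(m),I_-(m)\}. \tag{13}$$

*Proof.* Theorems 3.6 and 3.7, together with the local boundedness of $W_\varepsilon$, give
$$\lim_{\varepsilon\downarrow0,\ y\to m}-\varepsilon\log W_\varepsilon(x,y)=I(m)\qquad\forall m\in\mathbb R.$$
The existence of this joint limit implies that $I$ is continuous.

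(d) For finite $k\in(0,k_*]$, let $u_k$ be the left side of the inequality in (d) with $k$ in place of $k_*$. This function is $k$-Lipschitz and vanishes outside $(\rho_-,\rho_+)$. We check that it is a barrier.

For $y'>y$ we have $u_k(y')\ge u_k(y)-\theta_+(y)(y'-y)$. So a supergradient $-\theta$ with $\theta>0$ satisfies $\theta\le\theta_+(y)$, and (L) holds for some $f$. The case $\theta<0$ is symmetric, and $\theta=0$ is trivial. On $[\rho_-,\rho_+]$, the flow $\Phi_{x,a}$ of a safe pair has speed at most $\max c-\min c$. Hence (J) holds for every $f$. Letting $k\uparrow k_*$ proves the lower bound.

For the upper bound, suppose $I_+(m)<\infty$. Let $u$ be a barrier, and let $m'>m$ and $\delta>0$. Take $m''>m'$ to the right of the support of $u$. Since $\theta_+$ is finite and monotone on $(m,m'']$, there is a continuous function $\vartheta>\theta_+$ on this interval with
$$\int_m^{m'}\vartheta\,dy=\infty,\qquad\int_{m'}^{m''}\vartheta\,dy\le I_+(m)+\delta .$$
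Put $\varphi(y)=\int_y^{m''}\vartheta$. If $u(m')>\varphi(m')$, then $u-\varphi$ has a positive maximum at an interior point $z$. There $-\vartheta(z)$ is a supergradient, and (L) gives $\vartheta(z)\le\theta_+(z)$, a contradiction. Thus $I(m')\le I_+(m)+\delta$. Let $\delta\downarrow0$ and $m'\downarrow m$. The bound by $I_-$ is symmetric.

(a) Continuity was proved above, and the positivity assertion follows from (d).

(b), (c) Since $\sigma_\varepsilon^2(x,m)\ge W_\varepsilon(x,m)$, the upper limit is at most $I(m)$. This proves (c) and half of (b).

Let $0<\beta<I(m)$ and $d=e^{-\beta/(2\varepsilon)}$. For small $\varepsilon$, Theorem 3.7 provides policies $\pi^\pm$ with
$$E_x^{\pi^\pm}(Z-(m\pm d))^2\le d^2 .$$
Then $E_x^{\pi^-}Z\le m\le E_x^{\pi^+}Z$, so a suitable initial lottery between the two policies has mean exactly $m$. Under either policy, $E(Z-m)^2\le4d^2$ by Minkowski's inequality. Hence $\sigma_\varepsilon^2(x,m)\le4e^{-\beta/\varepsilon}$. □

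## 4. EXAMPLES

The first example shows that (13) can fail badly for exponential sojourn times. The second is its uniformized version, for which (13) holds.

**Example 4.1.** Let $E=\{0,1\}$, $B=\emptyset$, $\alpha=1$, $r(x,a)=x$ and $A(x)=\{1,R\}$, where $R>2$. Under action $a$, the system waits for an exponential time of rate $a$ and then moves to the other state. Assumptions 2.1–2.3 hold, with $q(x,a)=a$.

For $f=(a_0,a_1)$ and $0<y<1$, condition (L) reads
$$(a_0-\theta y)(a_1+\theta(1-y))\ge a_0a_1 .$$
Equivalently, $\theta$ lies between $0$ and $a_0/y-a_1/(1-y)$. Thus $\rho_f=a_0/(a_0+a_1)$, $\rho_+=\rho:=R/(R+1)$ and $\rho_-=1-\rho$. For $0<y\le\rho$,
$$\theta_+(y)=\frac Ry-\frac1{1-y},\qquad I_+(y)=R\log\frac\rho y+\log\frac{1-\rho}{1-y}.$$
By symmetry, $I_-(y)=I_+(1-y)$. Differentiation shows that $I_-(y)+\log(1-y)$ attains its minimum over $y<1$ at $y=1/R$. The minimum value is
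$$M=(R+1)\log\rho-(R-1)\log(1-1/R).$$
Put
$$y_*:=\rho\,\big((R+1)e^{M}\big)^{-1/R},\qquad I_*:=M-\log(1-y_*).$$
For large $R$ we have $\frac12<y_*<\rho$, and then $I_+(y_*)=I_*$.

**Proposition 4.2.** In Example 4.1, if $\frac12<y_*<\rho$, then $I=\min\{I_+,I_-,I_*\}$. In particular,
$$I(\tfrac12)=\log R-\log\log R+o(1)\qquad(R\to\infty).$$

*Proof.* We first check that $u=\min\{I_+,I_-,I_*\}$ is a barrier. By symmetry it suffices to consider $y\ge\frac12$. The function $u(y)+R\log y$ is nondecreasing on $(0,\infty)$, and $u(y)+R\log(1-y)$ is nonincreasing on $(-\infty,1)$. So (J) always holds for the action $R$, in either state.

For $\frac12\le y<y_*$, the only supergradient is $0$, and $f=(R,R)$ works. For $y_*\le y<\rho$, take $f=(R,1)$, which satisfies (L). Condition (J) in state $1$ asks that
$$u(y)+\log(1-y)\le u(y')+\log(1-y')\qquad\forall y'<y. \tag{14}$$
The function $u(y)+\log(1-y)$ decreases on $[y_*,\rho]$ from the value $M$, and it is at least $M$ to the left of $y_*$. So (14) holds.

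Conversely, let $u$ be any barrier. Then $u\le\min\{I_+,I_-\}$ by Theorem 3.8(d). Suppose $\max u>I_*$, and let $z_\pm$ maximize $u(z)\pm\delta z$ on $[0,1]$. For small $\delta>0$, both are interior points with $u(z_\pm)>I_*$, and $z_-\le z_+$. By symmetry we may assume $z_+\ge\frac12$.

Condition (L) at $z_+$ with $\theta=\delta$ forces $\rho_f>\frac12$, that is, $f=(R,1)$. Then (14) with $y'=1/R$ gives
$$u(z_+)\le\min\{M-\log(1-z_+),\ I_+(z_+)\}\le I_*,$$
a contradiction.

The expansion follows from $M\to0$ and $1-y_*\sim(\log R)/R$. □

**Example 4.3.** Modify Example 4.1 by letting every sojourn have rate $\Lambda\ge2R$. Under action $a$, the system now changes state with probability $a/\Lambda$ and otherwise stays where it is. Under each deterministic stationary policy, the process $x(t)$ has the same law as before, and so does $Z$.

**Proposition 4.4.** In Example 4.3, $I=\min\{I_+,I_-\}$ with $I_\pm$ as in Example 4.1. In particular,
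$$I(\tfrac12)=R\log2-O(\log R)\qquad(R\to\infty).$$

*Proof.* In both models, (2) is equivalent to
$$f(x)h(1-x)\le(f(x)-b+\theta x)h(x),\qquad x=0,1.$$
So $G_f$, $\theta_\pm$ and $I_\pm$ are unchanged. Now $k_*=\Lambda\ge2R$, which bounds $\theta_+$ on $[\frac12,\infty)$ and $\theta_-$ on $(-\infty,\frac12]$. By symmetry about $\frac12$, the two bounds in Theorem 3.8(d) coincide. □

**Remark 4.5.** For $R=100$, the two values of $I(\frac12)$ are about $2.9$ and $64.4$. The only difference between the models is that, in the second, the controller can end a commitment to the slow action. Adding to either example a shutdown action, leading to a new target state and satisfying Assumptions 2.2 and 2.3(ii), leaves $I$ unchanged.

## 5. THE CASES OF DTMDPS AND CTMDPS

**Case 1. DTMDPs.** Let $\Theta_n=1$, $\alpha=1$ and $B=\emptyset$, with transition probabilities $p$ and discount factor $\beta=e^{-\varepsilon}$. Then
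$$Z=(1-\beta)\sum_{n\ge0}\beta^nr(J_n,A_n),\qquad G_f(\theta)=-\log\operatorname{spr}\big(e^{-\theta r(x,f(x))}p(x'|x,f(x))\big)_{x,x'},$$
where $\operatorname{spr}$ is the spectral radius. Here $q=\infty$. Under Assumptions 2.1 and 2.3(i), Theorem 3.8 gives
$$\lim_{\beta\uparrow1}-(1-\beta)\log\sigma^2_\varepsilon(x,m)=\min\{I_+(m),I_-(m)\},\qquad\rho_-<m<\rho_+ .$$
By Proposition 3.2, every stationary policy has variance at least of order $1-\beta$.

**Case 2. CTMDPs.** Let $\lambda(x'|x,a)$ be conservative transition rates with exit rates $\lambda(x,a)>0$, and suppose that Assumptions 2.1 and 2.3 hold. If actions are chosen at jump epochs, then $q=\lambda/\alpha$, and (2) becomes
$$\sum_{x'}\lambda(x'|x,f(x))h(x')+\big(b\,\alpha(x,f(x))-\theta\,r(x,f(x))\big)h(x)\le0 .$$
Now insert fictitious jumps so that decisions occur at a constant rate $\Lambda>\max\lambda(x,a)$. This inequality is unchanged, while $q=\Lambda/\alpha$. By Theorem 3.8(d) and monotone convergence, the exponent tends to $\min\{I_+,I_-\}$ as $\Lambda\to\infty$.

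For deterministic stationary policies, the SMDP and CTMDP formulations of the variance problem agree [12, Section 5]. Over all policies, Section 4 shows that the frontier depends on how often the controller may revise its action.

## 6. CONCLUDING REMARKS

For finite SMDPs satisfying Assumptions 2.1–2.3, we have determined the logarithmic asymptotics of the mean-variance frontier as the discount vanishes. For means in $(\rho_-,\rho_+)$, tracking the reward still to be earned makes the variance exponentially small, which no stationary policy with a nonzero mean can do. The exponent is governed jointly by gradual deviations and by single long sojourns. The results do not give subexponential prefactors, and they do not cover Borel state spaces, multichain models or heavy-tailed sojourn times.
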